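\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Erl}{\mathrm{Erl}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Asymptotically Optimal Blocking without Repacking for Fixed-Size Caches and Growing Demand per Content}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a loss model of a content delivery network in which each server caches $d$ contents and a request in service is never moved. For every fixed $d\ge2$, we find sharp asymptotics of the smallest blocking probability over all replication and matching policies. We assume Poisson arrivals, exponential service times, bounded server bandwidths, and popularities that are at least a fixed fraction of their mean. The mean demand per content tends to infinity, however slowly. Let $m$ be the number of contents and $N$ the total bandwidth. At a fixed load $\rho<1$ with $m\to\infty$, the optimal blocking exponent is determined by a convex program. For equal popularities it is $(dN/m)[(1-\rho)\ln d+\rho-1-\ln\rho]$. At full load, the optimal blocking probability is asymptotic to Erlang's formula with $N-\Gamma m\ln(N/m)$ servers. The constant $\Gamma$ comes from a new replication rule: a content of popularity $\lambda_c$ is stored on bandwidth $D_c$, where $D_c\ln^2(D_c/\lambda_c)$ is the same for all contents. It follows that a fully loaded system can match complete pooling if and only if $m=o(\sqrt N/\ln N)$.
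\end{abstract}

\section{Introduction}

Content delivery networks serve video from many small edge servers. Each server holds a few contents and can sustain a few streams. A request that finds no free server holding its content is sent to an expensive central server. The operator therefore has to decide what each server stores, and which server takes each request. The second decision is hard to undo, because moving a stream in progress, called \emph{repacking}, interrupts it.

Mukhopadhyay, Hegde and Lelarge~\cite{MHL} studied the two decisions jointly. For a fixed catalogue and a growing number of servers, they gave policies without repacking whose blocking probability tends to the best possible limit $(1-1/\rho)^+$, where $\rho$ is the load. They asked for optimal policies when the catalogue grows in proportion to the system.

For $\rho\le1$ this limit is zero, and it is reached even with one content per server. It therefore does not tell us what memory is worth, how the number of replicas should depend on popularity, or what is lost by forbidding repacking. These questions concern the size of the optimal blocking probability $P^*$.

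We determine this size for caches of a fixed capacity $d\ge2$, as the mean demand per content $\lb$ tends to infinity. Service times are exponential, and every content has demand at least $\kappa\lb$ for a fixed $\kappa>0$. With $m$ contents, total demand $\Lambda$ and total bandwidth $N$, our contributions are the following.

\begin{itemize}
\item We formulate a convex program whose value $R(\ell)$ is the idle bandwidth needed to bring blocking down to about $e^{-\ell}$. Its solution is a replication rule that is in general neither proportional nor uniform.

\item We prove that no allocation and no matching policy without repacking can manage with appreciably less idle bandwidth. We also construct a scheme that needs only $(1+\varepsilon)R(\ell)$.

\item For fixed $\rho<1$ and $m\to\infty$, we deduce that $-\ln P^*\sim\ell^*$, where $R(\ell^*)=N-\Lambda$.

\item For $N=\Lambda+O(\sqrt\Lambda)$, we deduce that $P^*$ is asymptotic to the blocking probability of a single pool of $N-\Gamma m\ln\lb$ servers. The constant $\Gamma$ is explicit, and equals $1/(d\ln d)$ for equal popularities. This holds for all catalogue sizes $m=o(N)$.
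\end{itemize}

Since $\lb$ may grow arbitrarily slowly, the results apply to the proportional regime $m=\beta N$ with a relative error that vanishes as $\beta\to0$. We do not find the exact optimum at a fixed $\beta$.

\paragraph*{Related Work}
Tan and Massouli\'e~\cite{TM} and Leconte, Lelarge and Massouli\'e~\cite{LLM12} analyzed replication when repacking is allowed. Models in which a whole batch of requests is matched at once appear in~\cite{MK} and in the literature on process flexibility, where sharp degree thresholds are now known~\cite{LNWX}. Without repacking, \cite{LLM14} optimizes replication for random matching by means of a mean-field approximation. The benefit of repacking in overflow systems is studied in~\cite{GJL}. Simulations in~\cite{WW} suggest that two skills per server are almost as good as full flexibility. Corollary~\ref{cor:pool} says for how many classes this can hold in our loss model.

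The closest work concerns large deviations on a \emph{given, fixed} network. Alanyali and Hajek~\cite{AH} found overflow exponents for optimal repacking and for Bernoulli splitting, and conjectured one for least-load routing on general networks. Banerjee, Kanoria and Qian~\cite{BKQ} found the optimal exponent in a closed network with instantaneous service, and attained it by a scaled MaxWeight policy. Our lower bound uses the same mechanism as theirs, a burst that exhausts a neighborhood, and our height rule is a nonlinear version of their policy. Here, however, the network is itself optimized and grows without bound, and at full load it has no spare capacity. To our knowledge, the resulting optimum was not known.

Several other ideas are borrowed. Dense modules were combined with an expander in~\cite{TX}. The hyperbolic cosine potential is taken from~\cite{PTW}. The minimization in our main potential follows the formula for conditional value-at-risk in~\cite{RU}.

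Section~\ref{sec:model} gives the model and Section~\ref{sec:static} the convex program. Section~\ref{sec:algo} describes the scheme, and Section~\ref{sec:dyn} states the main results. Section~\ref{sec:num} evaluates the formulas and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System model}\label{sec:model}

\subsection{Servers and caches}

There are $n$ servers and $m$ contents. Server $s$ has $U_s\in\{1,\dots,U\}$ \emph{slots}, each of which serves one request at a time. The total bandwidth is $N=\sum_sU_s$. An \emph{allocation} stores at most $d$ contents at each server, and does not change over time.

\subsection{Requests and matching}

Requests for content $c$ arrive as a Poisson process of rate $\lambda_c$, independently of other contents. Service times are independent and exponential with mean one. We write
\[
\Lambda=\sum_c\lambda_c,\qquad \lb=\Lambda/m,\qquad \rho=\Lambda/N .
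\]
Throughout, $d\ge2$, $U$ and $\kappa\in(0,1]$ are fixed, all constants may depend on them, and we assume
\begin{equation}\label{eq:assume}
\lambda_c\ge\kappa\lb\ \text{ for all }c,\qquad \rho\ge\kappa .
\end{equation}
No upper bound on the popularities is needed. Zipf popularities with exponent $a<1$ satisfy the first condition with $\kappa=1-a$.

A \emph{matching policy} either blocks an arriving request or assigns it to a free slot of a server that stores its content. The request keeps that slot until it ends. The policy may be randomized and may use the whole past. Let $P$ be the long-run fraction of blocked requests, and $P^*$ its infimum over all allocations and matching policies.

For a given allocation, take as the state the number of requests for each content at each server. This defines a finite Markov decision process in which the empty state is always reachable. Hence $P^*$ is attained by a stationary policy~\cite{Put}. Under a stationary policy, let $T$ be the steady-state number of free slots. Little's law gives
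\begin{equation}\label{eq:little}
\E T=N-\Lambda+\Lambda P .
\end{equation}
We write $\Erl(x,\Lambda)$ for Erlang's blocking probability with $\lfloor x\rfloor$ servers and offered traffic $\Lambda$.

\section{Optimal allocation: A convex formulation}\label{sec:static}

Suppose that the servers storing a content of rate $\lambda$ normally carry $\lambda$ requests for it and $g$ requests for other contents, and have $r$ free slots. A policy can steer other contents away from these servers, but the content itself has nowhere else to go. When $u$ of the slots are busy, they fill at rate at least $\lambda$ and empty at rate $u$. This suggests that they are all busy with probability at least about $\prod_{u=\lambda+g}^{\lambda+g+r}(\lambda/u)$.

We therefore define the \emph{reserve} $r(\lambda,g,\ell)$ as the solution $r\ge0$ of
\[
\int_0^r\ln\Big(1+\frac{g+t}{\lambda}\Big)\,dt=\ell .
\]
A request in service counts towards $g$ for at most $d-1$ contents. A free slot counts towards $r$ for at most $d$ contents. This leads to the program
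\begin{equation}\label{eq:R}
R(\ell)=\frac1d\min\Big\{\sum_c r(\lambda_c,g_c,\ell):\ g_c\ge0,\ \sum_cg_c\le(d-1)\Lambda\Big\}.
\end{equation}
For $\ell\ll\lb$ it reduces to the simpler program
\begin{equation}\label{eq:Gamma}
\Gamma=\frac1{dm}\min\Big\{\sum_c\frac1{\ln(D_c/\lambda_c)}:\ D_c>\lambda_c,\ \sum_cD_c\le d\Lambda\Big\}.
\end{equation}

\begin{proposition}\label{prop:R}
The following hold for $\ell>0$.
\begin{itemize}
\item[(a)] The reserve decreases in $g$ and is at most $\ell/\ln(1+g/\lambda)$. Moreover, $r(\lambda,sg,\ell)\le r(\lambda,g,\ell)/s$ for $0<s\le1$, and $\sqrt a\,R(\ell)\le R(a\ell)\le aR(\ell)$ for $a\ge1$.
\item[(b)] $R(\ell)\le m\ell$. There is $c_*=c_*(d,\kappa)>0$ such that $R(\ell)\ge c_*m\ell$ whenever $\ell\le\lb/\kappa$.
\item[(c)] $(1+2\ell/\lb)^{-1}\,\Gamma m\ell\le R(\ell)\le\Gamma m\ell$.
\item[(d)] Both programs are strictly convex, and their budget constraints are tight at the optimum. Write $D_c=\lambda_c+g_c+r(\lambda_c,g_c,\ell)$ in~\eqref{eq:R}. Their solutions are characterized, respectively, by
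\begin{equation}\label{eq:rule}
\frac{\ln(1+g_c/\lambda_c)}{\ln(D_c/\lambda_c)}\ \text{ independent of }c,
\qquad
D_c\ln^2\frac{D_c}{\lambda_c}\ \text{ independent of }c .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) The first two claims are immediate. Let $f(x)$ be the integral defining $r$, taken over $[0,x]$. Its integrand is nonnegative, increasing and concave. Hence $af(x)\le f(ax)\le a^2f(x)$ for $a\ge1$, and multiplying $\ell$ by $a$ multiplies $r$ by a factor in $[\sqrt a,a]$. Replacing $g$ by $sg$ multiplies the integrand by at least $s$. So $r(\lambda,sg,\ell)\le r(\lambda,g,\ell/s)\le r(\lambda,g,\ell)/s$.

(b) The choice $g_c=(d-1)\lambda_c$ gives $R(\ell)\le m\ell/(d\ln d)\le m\ell$. In any feasible solution, at least half of the contents have $g_c\le2d\lb$. For each of these, either $r\ge\ell$ or $\ell\le r\ln(1+2d/\kappa+\kappa^{-2})$.

(c) The upper bound follows from (a). Let $g_c,r_c$ be optimal in~\eqref{eq:R}, and put $s=(1+2\ell/\lb)^{-1}$. By (b), the numbers $\lambda_c+s(g_c+r_c)$ are feasible in~\eqref{eq:Gamma}. The lower bound follows from
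\[
\ln\Big(1+\frac{s(g_c+r_c)}{\lambda_c}\Big)\ge s\ln\Big(1+\frac{g_c+r_c}{\lambda_c}\Big)\ge\frac{s\ell}{r_c}.
\]

(d) Put $B=\lambda+g$, $D=B+r$ and $q=\ln(B/\lambda)/\ln(D/\lambda)$. Implicit differentiation gives $\partial r/\partial g=q-1$. We have $q=0$ at $g=0$, and $\partial q/\partial g=(1/B-q^2/D)/\ln(D/\lambda)>0$. So $r$ is strictly convex in $g$, and the optimum equalizes $q$. For~\eqref{eq:Gamma}, the derivative $-1/(D\ln^2(D/\lambda))$ increases from $-\infty$ to $0$.
\end{proof}

The number $D_c$ is the bandwidth on which content $c$ should be stored. Let $\theta$ be the common value in the second rule of~\eqref{eq:rule}. A content with $\lambda_c\gg\theta$ gets $D_c\approx\lambda_c+\sqrt{\theta\lambda_c}$, little more than its own traffic. For $\lambda_c\ll\theta$, the share $D_c$ depends only logarithmically on popularity.

\section{Allocation and matching algorithms}\label{sec:algo}

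To attain $R(\ell)$, a content in a burst must have its servers almost to itself. This calls for contents that share their servers with many others. At full load, idle bandwidth must also be pooled across the whole system. We obtain the first property from dense \emph{blocks} of bounded size, and the second from a small amount of traffic that can move between blocks.

The scheme has a target $\ell\le\lb/\kappa$, an accuracy $\varepsilon$, two small parameters $\delta,\eta$ and a large integer $M$. Put
\[
R=R(\ell),\qquad N'=\lfloor N-(1+\varepsilon)R\rfloor,\qquad \nu=2\lfloor m/(2M)\rfloor,\qquad J=\lfloor\delta^2M\rfloor ,
\]
and let $(g_c^*)$ solve~\eqref{eq:R}. The blocks are the vertices of a $3$-regular multigraph on $\nu$ vertices in which every set of $j\le\nu/2$ vertices has at least $\iota j$ outgoing edges, where $\iota=(3-2\sqrt2)/2$. Bipartite Ramanujan multigraphs have this property, and they exist for every even $\nu$~\cite{MSS}.

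\subsection{The allocation}

\subsubsection{Items}
We split the request streams into \emph{items} by independent random marking. Each item $p$ has a nominal rate $\lambda_p$ and a parameter $g_p$.

Choose any $3\nu J/2$ contents as \emph{donors}. Each gives up a stream of rate $\kappa\lb/2$, called a \emph{bridge}. Attach $J$ bridges to each edge. A bridge is represented by two items of nominal rate $\kappa\lb/4$, one in the block at each end of its edge.

A content is \emph{ordinary} if it is not a donor and $\max(\lambda_c,g_c^*)\le\lb/\delta^2$. It forms a single item, with $\lambda_p=\lambda_c$ and $g_p=(1-2\delta)g_c^*+\delta\lambda_c$. The remaining stream of every other content is cut into the fewest equal items of rate at most $\lb/\delta^2$. All items that are not ordinary, including bridge items, have $g_p=\delta\lambda_p$.

\subsubsection{Blocks}
The non-bridge items are distributed over the blocks so as to balance their number and the sums of $\lambda_p$ and $g_p$, as in Lemma~\ref{lem:alloc}(a) below. Let $\Lambda_b$ and $G_b$ be the sums of $\lambda_p$ and $g_p$ over all items of block $b$.

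\subsubsection{Groups}
Let $u_p(t)=\lambda_p+g_p+r(\lambda_p,g_p,t)$ for $t\in[0,\ell]$. Extend it by $u_p(0)$ to the left and by $u_p(\ell)$ to the right. Put
\[
K_p(t)=\frac1{\ln(u_p(t)/\lambda_p)},\qquad K_b(t)=\sum_{p\in b}K_p(t),
\]
so that $u_p'=K_p$ on $(0,\ell)$. Block $b$ has one \emph{group} of servers for each $d$-tuple $v=(v_1,\dots,v_d)$ of its items, with repetitions allowed. These servers store the contents of $v_1,\dots,v_d$. Define
\begin{equation}\label{eq:shares}
\sigma_v=\frac{\lambda_{v_1}}{\Lambda_b}\prod_{i=2}^d\frac{g_{v_i}}{G_b},\qquad
\alpha_v(t)=(1+\delta)\frac{K_b(t)}d\prod_{i=1}^d\frac{K_{v_i}(t)}{K_b(t)},\qquad
z_v(t)=\int_0^t\alpha_v(s)\,ds .
\end{equation}
The $\sigma_v$ sum to one in each block, and each $z_v$ is an increasing bijection of $\mathbb R$. Servers are added to group $v$ until its bandwidth is at least
\begin{equation}\label{eq:cap}
k_v=\sigma_v\frac{N'+2\delta R}{\nu}+z_v(\ell).
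\end{equation}

\subsection{The matching policy}

The dispatcher counts the \emph{virtual} requests at each group $v$. Call their number $X_v$. Let $X_b$ be the total in block $b$, and $Y$ the total in the system. The \emph{height} of a group $v$ of block $b$ is
\[
h_v=z_v^{-1}(Z_v),\qquad\text{where } Z_v=X_v-\sigma_vX_b .
\]
An arriving request is handled as follows.
\begin{enumerate}
\item If $Y\ge N'$, it is blocked and discarded with probability $\eta$.
\item A bridge request goes to the end of its edge with the smaller $X_b$ with probability $(1+\eta)/2$, and to the other end otherwise. Ties are split evenly. Any other request goes to the block of its item.
\item Among the groups containing its item, it joins one of lowest height, as a virtual request.
\item If that group has a free slot, the request is served there. Otherwise it is blocked, but remains a virtual request for an independent exponential time of mean one.
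\end{enumerate}
No request is ever moved. The process $X=(X_v)$ is a Markov chain, and it is positive recurrent because $Y$ is dominated by an $M/M/\infty$ queue. The real occupancy of group $v$ never exceeds $X_v$.

The parameters are chosen in the following order. Given $\varepsilon$, we take $\delta$ small, then $\eta$ small, then $M$ large, and finally $m$ and $\ell$ large. Note that $\lb\ge\kappa\ell$ is then large too. In the next lemma, proved in Appendix~\ref{app:alloc}, the positive constants $C$ and $K_0\le1$ depend on $\delta$ but not on the later parameters.

\begin{lemma}\label{lem:alloc}
With the parameters so chosen and $N'\ge0$, the blocks can be formed so that the following hold.
\begin{itemize}
\item[(a)] Each block has between $M$ and $4M$ items, $|\Lambda_b-\Lambda/\nu|\le C\lb$, and $G_b\le(d-1)\Lambda_b$.
\item[(b)] $K_0\le K_p(t)\le2/\delta$. The numbers $M^d\sigma_v$ and $M^{d-1}\alpha_v(t)$ lie in $[1/C,C]$, and $\ln\alpha_v$ is $(C/\lb)$-Lipschitz.
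\item[(c)] Let $\mathcal B$ be a set of at most $2d/(\eta K_0)$ items of block $b$. For $p\in\mathcal B$, let $\mathcal V_p$ be the set of groups that contain $p$ and no other item of $\mathcal B$. Then for all $t\ge0$,
\[
\sum_{v\in\mathcal V_p}\alpha_v(t)\ge(1-\eta)(1+\delta)K_p(t)\ge K_p(t),\qquad
\sum_{v\in\mathcal V_p}\big(\Lambda_b\sigma_v+z_v(t)\big)\ge(1-\eta)u_p(t).
\]
\item[(d)] The available servers suffice to form all the groups.
\end{itemize}
\end{lemma}

\section{Stationary behavior: Sharp asymptotics}\label{sec:dyn}

\subsection{Bounds for finite systems}

The first theorem says that a policy with little blocking must keep about $R(\ell)$ slots idle most of the time. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Assume~\eqref{eq:assume} and $1\le\ell\le\lb/\kappa$. Then every allocation and every stationary matching policy satisfy
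\[
\Pr\big(T\le(1-\varepsilon)R(\ell)\big)\le C\big(\ell e^{\ell}P+\lb^{-1/2}\big).
\]
\end{theorem}

The second theorem says that, once this reserve is set aside, the remaining bandwidth can be used as a single pool. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1)$ there are constants $C,\eta_0>0$ and a choice of $\delta,\eta,M$ with the following property. Assume~\eqref{eq:assume}, $m\ge C$, $C\le\ell\le\lb/\kappa$ and $N-(1+\varepsilon)R(\ell)\ge(1-\eta_0)\Lambda$. Then the scheme of Section~\ref{sec:algo} has
\[
P\le\Erl\big(N-(1+\varepsilon)R(\ell),\Lambda\big)+Ce^{-\ell}.
\]
\end{theorem}

\subsection{The optimal blocking probability}

The two bounds give our main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, $U$ and $\kappa$. Consider any sequence of systems satisfying~\eqref{eq:assume} with $\lb\to\infty$.
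\begin{itemize}
\item[(i)] Suppose that $\rho<1$, and let $\ell^*$ be the unique solution of $R(\ell^*)=N-\Lambda$. If $(1-\rho)m\to\infty$ and $\liminf\ell^*/\ln\lb>1$, then
\[
-\ln P^*\sim\ell^* .
\]
Both conditions hold if $\rho$ is fixed and $m\to\infty$.
\item[(ii)] If $N=\Lambda+O(\sqrt\Lambda)$, then
\[
P^*\sim\Erl\big(N-\Gamma m\ln\lb,\ \Lambda\big).
\]
\end{itemize}
For equal popularities,
\begin{equation}\label{eq:equal}
\ell^*=\frac{dN}m\big[(1-\rho)\ln d+\rho-1-\ln\rho\big],\qquad \Gamma=\frac1{d\ln d}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:pool}
In the setting of Theorem~\ref{thm:main}(ii), $P^*\sim\Erl(N,\Lambda)$ if and only if $m=o(\sqrt N/\ln N)$. If instead $m\ln N/\sqrt N\to\infty$, then $P^*\sim\Gamma\,(\ln\lb)/\lb$.
\end{corollary}

\subsection{The cost of not repacking}

The threshold in Corollary~\ref{cor:pool} is caused by the ban on repacking. If repacking is allowed, the same caches achieve complete pooling for catalogues almost linear in $N$. The proof of the following comparison is in Appendix~\ref{app:repack}.

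\begin{proposition}\label{prop:repack}
Suppose that popularities are equal, $U=1$, $\rho=1$ and $m$ is even. There is an absolute constant $c>0$ such that, if $m\le cN/\ln N$, some scheme with $d=2$ that uses repacking has $P\le(1+o(1))\Erl(N,\Lambda)$ as $N\to\infty$.
\end{proposition}

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab:exp} evaluates the normalized exponent $m\ell^*/N$ from~\eqref{eq:equal}. For $d=1$, the same expression is the classical Erlang exponent of $m$ equal dedicated pools. At load $0.9$, a second cache position multiplies the exponent by about $28$. At full load, dedicated pools block a fraction asymptotic to $\sqrt{2/(\pi\lb)}$ of the requests. With $d=2$ and $m\gg\sqrt N/\ln N$, the optimum is asymptotic to $(\log_2\lb)/(2\lb)$. These are values of the limiting formulas, not simulation results. The constants in Theorem~\ref{thm:upper} are large, and we make no claim about the scheme in small systems.

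\begin{table}[h]
\caption{The exponent $m\ell^*/N$ for equal popularities}\label{tab:exp}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\rho$ & $d=1$ & $d=2$ & $d=4$\\
\hline
0.8 & 0.0231 & 0.324 & 1.202\\
0.9 & 0.0054 & 0.149 & 0.576\\
0.99 & 0.00005 & 0.014 & 0.056\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

For caches of fixed size and growing demand per content, one convex program governs the joint choice of replication and matching without repacking. It gives the optimal blocking exponent at fixed loads below one, and the optimal blocking probability to leading order at full load. Our proofs use exponential service times and the lower bound~\eqref{eq:assume} on popularities. They do not cover general service times or Zipf exponents of one or more.

\appendices

\section{Proof of Lemma~\ref{lem:alloc}}\label{app:alloc}

Every item has $\lambda_p/\lb$ and $g_p/\lb$ in $[1/C,C]$, and $g_p\ge\delta\lambda_p$. Summing over all items gives
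\[
\sum_p\lambda_p=\Lambda,\qquad \sum_pg_p\le(1-2\delta)(d-1)\Lambda+\delta\Lambda\le(1-\delta)(d-1)\Lambda .
\]

(a) The Steinitz lemma~\cite{GS} states that vectors of norm at most one in $\mathbb R^k$ with zero sum can be ordered so that all partial sums have norm at most $k$. Apply it to the centered and rescaled vectors $(\lambda_p,g_p)$ of the non-bridge items. Cut the resulting order into $\nu$ intervals whose lengths differ by at most one. The sums over each interval are within $C\lb$ of their average over the intervals. Every block also receives $3J$ identical bridge items.

There are between $m$ and $(1+\delta^2)m$ non-bridge items, and $M\le m/\nu\le2M$. This gives the first two claims. The third follows because the slack $\delta\Lambda/\nu\ge\delta M\lb$ exceeds the $O(\lb)$ errors when $M$ is large.

(b) We have $u_p\ge(1+\delta)\lambda_p$, so $K_p\le2/\delta$. Hence $u_p\le\lambda_p+g_p+2\ell/\delta\le C\lb$, which gives $K_p\ge K_0$. On $(0,\ell)$ we have $|(\ln K_p)'|=K_p^2/u_p\le C/\lb$. The remaining claims follow from~\eqref{eq:shares}.

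(c) Each of the distributions $\lambda_p/\Lambda_b$, $g_p/G_b$ and $K_p(t)/K_b(t)$ gives mass at most $C/M$ to every item. For large $M$, any $d-1$ independent draws from these distributions therefore avoid $\mathcal B$ with probability at least $1-\eta$. Count only the tuples with one coordinate equal to $p$ and all others outside $\mathcal B$. This gives the first inequality, and also
\[
\sum_{v\in\mathcal V_p}\Lambda_b\sigma_v\ge(1-\eta)\Big(\lambda_p+(d-1)\frac{\Lambda_bg_p}{G_b}\Big)\ge(1-\eta)u_p(0).
\]
Integrating the first inequality gives $\sum_{v\in\mathcal V_p}z_v(t)\ge u_p(t)-u_p(0)$. Add the two bounds.

(d) At most $(d+6)\delta^2m$ items are not ordinary, and each has reserve at most $2\ell/\delta$. By Proposition~\ref{prop:R}(a,b),
\[
\sum_vz_v(\ell)=\frac{1+\delta}d\sum_pr(\lambda_p,g_p,\ell)
\le\frac{1+\delta}d\Big(\frac{dR}{1-2\delta}+2(d+6)\delta m\ell\Big)\le\Big(1+\frac\varepsilon2\Big)R
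\]
for small $\delta$. Rounding to whole servers costs at most $U$ slots per group. There are at most $m(4M)^d$ groups, so for large $\ell$ this cost is at most $\delta R$. The total bandwidth needed is at most $N'+(1+\varepsilon/2+3\delta)R\le N$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $D_c$ be the total bandwidth of the servers that store $c$. Let $Y_c$ and $I_c=D_c-Y_c$ be their numbers of busy and free slots. Let $n_c$ be the number of requests for $c$ in service, and $P_c$ the blocking probability of $c$. Then
\[
\sum_cD_c\le dN,\qquad \sum_cI_c\le dT,\qquad \sum_cY_c\le d\sum_cn_c,\qquad \sum_cP_c\le mP/\kappa .
\]

\emph{Step 1: A single content.} Let $\pi(j)=\Pr(Y_c=j)$. Let $q(j)$ be the probability that a request for $c$ finds $Y_c=j$ and is blocked. Then $\sum_jq(j)=P_c$ and $\pi(D_c)=q(D_c)$. Transitions of $Y_c$ between $j$ and $j+1$ occur equally often in the two directions, so
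\[
(j+1)\pi(j+1)\ge\lambda_c\big(\pi(j)-q(j)\big).
\]
Iterating downwards from $D_c$, with $\ln^+=\max(\ln,0)$, gives
\begin{equation}\label{eq:single}
\pi(j)\le P_c\prod_{i=j+1}^{D_c}\max\Big(1,\frac i{\lambda_c}\Big)
\le P_c\max\Big(1,\frac{D_c}{\lambda_c}\Big)\exp\int_j^{D_c}\ln^+\frac u{\lambda_c}\,du .
\end{equation}

Call $c$ \emph{protected} in a state if $\int_{Y_c}^{D_c}\ln^+(u/\lambda_c)\,du\ge\ell$. Fix a small $\delta>0$. Call $c$ \emph{exposed} if it is not protected, $D_c\le\lb/\delta^2$ and $I_c\le\ell/\delta^2$. Content $c$ is exposed for at most $1+\ell/\delta^2$ values of $Y_c$. By~\eqref{eq:single}, it is exposed with probability at most $C\ell e^\ell P_c$. Markov's inequality gives
\begin{equation}\label{eq:bad1}
\Pr(\text{more than }\delta^2m\text{ contents are exposed})\le C\ell e^\ell P .
\end{equation}

\emph{Step 2: The memory budget.} Put $g_c=(Y_c-\lambda_c)^+$. Since $Y_c\ge n_c$, we have $g_c\le Y_c-n_c+(n_c-\lambda_c)^+$. Therefore
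\[
\sum_cg_c\le(d-1)\Lambda+d\sum_c(n_c-\lambda_c)^+ .
\]
Each $n_c$ is stochastically dominated by a Poisson variable of mean $\lambda_c$. So the last sum has mean at most $\sum_c\sqrt{\lambda_c}\le\Lambda\lb^{-1/2}$, and
\begin{equation}\label{eq:bad2}
\Pr\Big(\sum_cg_c>(1+\delta)(d-1)\Lambda\Big)\le C\lb^{-1/2}.
\end{equation}

\emph{Step 3: Comparison with the program.} Suppose that a state has $T\le(1-\varepsilon)R(\ell)$ and lies in neither of the events in \eqref{eq:bad1} and~\eqref{eq:bad2}. At most $d\delta^2m/\kappa$ contents have $D_c>\lb/\delta^2$. Since $T\le m\ell$, at most $d\delta^2m$ have $I_c>\ell/\delta^2$. So at most $3d\delta^2m/\kappa$ contents are unprotected.

The vector $g_c'=(1-2\delta)g_c+\delta\lambda_c$ is feasible in~\eqref{eq:R}. A protected content has $I_c\ge r(\lambda_c,g_c,\ell)$, and hence $r(\lambda_c,g'_c,\ell)\le I_c/(1-2\delta)$. Every content has $r(\lambda_c,g_c',\ell)\le2\ell/\delta$. Thus
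\[
R(\ell)\le\frac T{1-2\delta}+\frac{6\delta m\ell}\kappa\le\Big(\frac{1-\varepsilon}{1-2\delta}+\frac{6\delta}{\kappa c_*}\Big)R(\ell).
\]
This is false when $\delta$ is small in terms of $\varepsilon$. The theorem follows from \eqref{eq:bad1} and~\eqref{eq:bad2}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $X$ be stationary, and let $\G$ be its generator. Positive constants $c,C$ may depend on $\delta$. A subscript indicates dependence on that parameter and on those chosen before it.

In every state, requests of item $p$ enter their block at a rate
\begin{equation}\label{eq:rates}
\lambda_p'\in[(1-2\eta)\lambda_p,\ (1+\eta)\lambda_p].
\end{equation}
The total rate $a_b$ into block $b$ is thus at most $(1+\eta)\Lambda_b\le2\Lambda/\nu$. Hence $X_b$ and $Y$ are stochastically dominated by Poisson variables with means $(1+\eta)\Lambda_b$ and $\Lambda$. We have $\Lambda\ge\Lambda_b\ge M\kappa\ell/2$. For large $M$, Chernoff's bound therefore gives
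\begin{equation}\label{eq:poisson}
\E\big(X_b-(1+2\eta)\Lambda_b\big)^+\le C_\eta e^{-\ell},\qquad \E(Y-2\Lambda)^+\le Ce^{-\ell}.
\end{equation}

We bound the imbalance between blocks and the imbalance within a block by the same device.

\begin{lemma}\label{lem:drift}
Let $\Phi>0$ be a function of $X$ such that $\ln\Phi$ has bounded jumps. Suppose that $\G\Phi\le-\beta\Phi+\beta'+\xi\Phi$ for constants $\beta,\beta'>0$ and a function $\xi\ge0$. Then for all $t>0$,
\[
\E\min(1,\Phi/t)\le(\beta'/t+\E\xi)/\beta .
\]
\end{lemma}

\begin{proof}
Let $f$ be a concave function with $f'(x)=\min(1/t,1/x)$. Then $f(\Phi)$ has bounded jumps. The total jump rate is at most $\Lambda+Y$, and $Y$ has all moments, so $\E\,\G f(\Phi)=0$. By concavity,
\[
\G f(\Phi)\le f'(\Phi)\,\G\Phi\le-\beta\min(1,\Phi/t)+\beta'/t+\xi .\qedhere
\]
\end{proof}

\subsection{Balance between blocks}

\begin{lemma}\label{lem:between}
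Let $W_b=X_b-Y/\nu$. Then $\nu^{-1}\sum_b\Pr(W_b>\delta R/\nu)\le Ce^{-\ell}$.
\end{lemma}

\begin{proof}
For $0<\gamma\le1/2$, put $\Phi=\nu^{-1}\sum_b\cosh\gamma W_b$ and $s_b=\sinh\gamma W_b$. Let $\bar s$ be the mean of the $s_b$, and $s_*$ a median. For $|h|\le1/2$ we have $\cosh(x+h)\le\cosh x+h\sinh x+h^2\cosh x$. Hence
\begin{equation}\label{eq:taylor}
\nu\,\G\Phi\le\gamma\sum_b(a_b-X_b)(s_b-\bar s)+\gamma^2\sum_b(a_b+X_b)\Big(\cosh\gamma W_b+\frac\Phi\nu\Big).
\end{equation}

We first show that
\begin{equation}\label{eq:median}
\sum_b|s_b-s_*|\ge\nu(\Phi-1)/3 .
\end{equation}
As $\cosh x\le1+|\sinh x|$, it suffices to show that the left side is at least $\nu|s_*|/2$. By symmetry, assume $s_*=\sinh t$ with $t>0$. For $x<t$ we have $\sinh t-\sinh x\ge(t-x)\sinh(t)/(2t)$, as is seen by treating $x\ge0$, $-t\le x<0$ and $x<-t$ separately. Since $\sum_bW_b=0$, we also have $\sum_b(t-\gamma W_b)^+\ge\nu t$. This proves~\eqref{eq:median}.

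Put $f=\eta J\kappa\lb/4$, and let $\zeta\in\{1,1-\eta\}$ be the current admission probability. Then
\[
a_b=\zeta\Big(\Lambda_b+f\sum_{b'\sim b}\mathrm{sign}(X_{b'}-X_b)\Big).
\]
Edge expansion, applied to the level sets of $(s_b)$, gives $\sum_{\{b,b'\}}|s_b-s_{b'}|\ge\iota\sum_b|s_b-s_*|$, where the first sum is over edges. By Lemma~\ref{lem:alloc}(a) and~\eqref{eq:median}, for large $M$,
\[
\sum_ba_b(s_b-\bar s)\le\zeta(C\lb-f\iota)\sum_b|s_b-s_*|\le-\frac{f\iota}{12}\,\nu(\Phi-1).
\]

Next, $\sum_bX_b(s_b-\bar s)=\sum_bW_bs_b$. The last sum in~\eqref{eq:taylor} is at most $2(2\Lambda+Y)\Phi+\sum_b|W_b|\cosh\gamma W_b$. Also $x(\gamma\cosh x-\sinh x)\le1$ for $x\ge0$. Together these give
\[
\G\Phi\le-\frac{\gamma f\iota}{12}(\Phi-1)+\frac{8\gamma^2\Lambda}\nu\,\Phi+1+(Y-2\Lambda)^+\Phi .
\]
We have $f\nu/\Lambda\ge c\eta$. So we may fix $\gamma>0$, \emph{independently of $M$}, such that $8\gamma^2\Lambda/\nu\le\beta:=\gamma f\iota/24$. For large $\lb$ we have $\beta\ge1$, and then
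\[
\G\Phi\le-\beta\Phi+3\beta+(Y-2\Lambda)^+\Phi .
\]
For large $M$, $\gamma\delta R/\nu\ge\gamma\delta c_*M\ell\ge\ell$. The fraction of blocks with $W_b>\delta R/\nu$ is therefore at most $\min(1,2e^{-\ell}\Phi)$. Apply Lemma~\ref{lem:drift} and~\eqref{eq:poisson}.
\end{proof}

\subsection{Balance within a block}

The next lemma supplies the exact exponent.

\begin{lemma}\label{lem:within}
In each block, the probability that some item has all its groups at height at least $\ell$ is at most $C_Me^{-\ell}$.
\end{lemma}

\begin{proof}
Fix a block $b$. All sums are over its items or its groups. Let $L$ be a large constant, chosen after $M$ and before $\ell$. Put $\hat y=2/K_0$ and $\chi(x)=\min(1,x^+)$, and define
\[
F(Z,\mu)=\mu+\hat y\sum_v\int_{-\infty}^{h_v}\chi\Big(\frac{t-\mu}L\Big)\alpha_v(t)\,dt,\qquad \Psi=\min_{\mu\ge0}F(Z,\mu).
\]

\emph{Step 1: The gradient.} Fix a state and a minimizer $\mu$. Put
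\[
y_v=\frac{\partial F}{\partial Z_v}=\hat y\,\chi\Big(\frac{h_v-\mu}L\Big),\qquad \bar y=\sum_v\sigma_vy_v,\qquad w_v=y_v-\bar y,\qquad \Delta=\sum_v\sigma_vw_v^+=\sum_v\sigma_vw_v^- .
\]
For an item $p$, let $y_p$ and $w_p$ be the minima of $y_v$ and $w_v$ over the groups containing $p$. Since $y_v$ is a nondecreasing function of $h_v$, the group chosen by the policy attains these minima.

We have $\partial F/\partial\mu=1-\sum_vy_v\tilde\alpha_v$, where $\tilde\alpha_v$ is an average of $\alpha_v$ over a subinterval of $[\mu,\mu+L]$. This derivative is nonnegative, and it vanishes if $\mu>0$. By Lemma~\ref{lem:alloc}(b), for large $\lb$,
\begin{equation}\label{eq:budget}
\sum_vy_v\alpha_v(\mu)\le1+\eta,\qquad\text{and}\qquad \sum_vy_v\alpha_v(\mu)\ge\tfrac12\ \text{ if }\mu>0 .
\end{equation}
This has four consequences.
\begin{itemize}
\item[(F1)] $\bar y\le C/M\le\eta$, by Lemma~\ref{lem:alloc}(b).
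\item[(F2)] Lemma~\ref{lem:alloc}(c) with $\mathcal B=\{p\}$ gives $y_p\le1/((1+\delta/2)K_p(\mu))$. Since $1/K_p\ge\delta/2$, it follows that $y_p\le\ln(u_p(\mu)/\lambda_p)-\delta^2/6$.
\item[(F3)] If some item has all its groups at height at least $\ell$, then $\Psi\ge\mu>\ell-L$. Otherwise that item would have $y_p=\hat y$, contrary to (F2).
\item[(F4)] Let $\Psi_0=\hat yL\sum_v\sup_t\alpha_v(t)$, which is at most $C_L$. If $\Psi>\Psi_0$, then $\Delta\ge c_M$, with $c_M$ independent of $L$. Indeed, either $\mu>0$, or $\mu=0$ and some group has $y_v=\hat y$. In both cases $\bar y\ge cM^{-d}$. As $\sum_vZ_v=0$, some group has $h_v\le0$ and hence $y_v=0$. For this group, $\Delta\ge\sigma_v\bar y$.
\end{itemize}

\emph{Step 2: The drift.} An arrival at group $v$ changes each $Z_{v'}$ by $\mathbf 1\{v'=v\}-\sigma_{v'}$, and a departure has the opposite effect. The second derivatives of $F$ in $Z$ are at most $C_M/L$. Keeping $\mu$ fixed, we see that $\Psi$ increases by at most $w_v+C_M/L$ at an arrival, and by at most $-w_v+C_M/L$ at a departure. Thus
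\[
e^{-\Psi}\G e^\Psi\le\sum_p\lambda_p'(e^{w_p}-1)+\sum_vX_v(e^{-w_v}-1)+\frac{C_M}L(2\Lambda_b+X_b).
\]
Substitute $X_v=\sigma_vX_b+Z_v$. Jensen's inequality and (F1) give $0\le\sum_v\sigma_v(e^{-w_v}-1)\le1$. If $y_v>0$, then $Z_v\ge z_v(\mu)\ge0$. Using $\sum_vZ_v=0$, we obtain
\[
\sum_vZ_v(e^{-w_v}-1)=-e^{\bar y}\sum_vZ_v(1-e^{-y_v})\le-\sum_vz_v(\mu)(1-e^{-y_v}).
\]
With $\xi=(X_b-(1+2\eta)\Lambda_b)^+$, it follows that
\begin{equation}\label{eq:driftPsi}
e^{-\Psi}\G e^\Psi\le H+\xi+\frac{C_M}L(4\Lambda_b+\xi),
\end{equation}
where
\[
H=\sum_p\lambda_p'(e^{w_p}-1)+(1+2\eta)\Lambda_b\sum_v\sigma_v(e^{-w_v}-1)-\sum_vz_v(\mu)(1-e^{-y_v}).
\]

We will show that $H\le-c\Lambda_b\Delta$. For both groups and items, write $w=w'+w''$, with $w'=\min(w,\eta)$ and $w''=(w-\eta)^+$. By (F1), $|w'|\le\eta$. Put $\Delta'=\sum_v\sigma_v(w'_v)^+$ and $\Delta''=\sum_v\sigma_vw_v''$. Then
\[
\Delta=\Delta'+\Delta'',\qquad \sum_v\sigma_vw'_v=-\Delta'',\qquad \sum_v\sigma_v|w_v'|\le2\Delta .
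\]
Let $x_v=\Lambda_b\sigma_v+z_v(\mu)$. Since $w''_v\le y_v$, we have $H\le H'+H''$, where
\begin{align*}
H'&=\sum_p\lambda_p'(e^{w_p'}-1)+(1+2\eta)\Lambda_b\sum_v\sigma_v(e^{-w_v'}-1),\\
H''&=e^\eta\sum_p\lambda_p'(e^{w_p''}-1)-e^{-\eta}\sum_vx_v(1-e^{-w_v''}).
\end{align*}

\emph{Step 3: Small gradients.} For real $t$, let $s_t$ be the $\sigma$-mass of the groups with $w_v'>t$. Let $j_t$ be the $(\lambda_p/\Lambda_b)$-mass of the items with $w'_p>t$. Every group containing such an item is counted in $s_t$. By Lemma~\ref{lem:alloc}(a), $g_p/G_b\ge(\delta/d)\lambda_p/\Lambda_b$. Considering the first two coordinates of a group therefore gives
\[
s_t\ge j_t+\frac\delta d\,j_t(1-j_t).
\]
It follows that $s_t(1-s_t)\le j_t(1-j_t)+(s_t-j_t)\le(2d/\delta)(s_t-j_t)$.

Let $\omega$ and $\tilde\omega$ be independent copies of $w'_v$, with $v$ drawn from $\sigma$. Since $\E\omega\le0$,
\[
\int s_t(1-s_t)\,dt=\tfrac12\E|\omega-\tilde\omega|\ge\E(\omega-\E\omega)^+\ge\Delta' .
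\]
Consequently
\[
\sum_p\frac{\lambda_p}{\Lambda_b}w_p'=\E\omega-\int(s_t-j_t)\,dt\le-\Delta''-\frac\delta{2d}\Delta',
\qquad
\sum_p\frac{\lambda_p}{\Lambda_b}(w_p')^+\le\Delta' .
\]
For $|x|\le\eta$, \eqref{eq:rates} gives $\lambda_p'(e^x-1)\le\lambda_p((1-3\eta)x+6\eta x^+)$. We also have $e^{-x}-1\le-x+\eta|x|$. Substituting these bounds gives
\begin{equation}\label{eq:H1}
H'\le\Lambda_b\Big(-\frac\delta{2d}\Delta'+14\eta\Delta\Big).
\end{equation}

\emph{Step 4: Large gradients.} Let $\mathcal B=\{p:w_p>\eta\}$. Each $p\in\mathcal B$ has $\sum_{v\ni p}y_v\alpha_v(\mu)\ge\eta K_0$, and each group contains at most $d$ items. By~\eqref{eq:budget}, $|\mathcal B|\le2d/(\eta K_0)$. So Lemma~\ref{lem:alloc}(c) applies to $\mathcal B$. Together with (F2) and $w_p''\le y_p$, it gives, for $p\in\mathcal B$,
\[
\sum_{v\in\mathcal V_p}x_v(1-e^{-w_v''})\ge(1-\eta)u_p(\mu)(1-e^{-w_p''})\ge(1-\eta)e^{\delta^2/6}\lambda_p(e^{w_p''}-1).
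\]
The sets $\mathcal V_p$ are disjoint, and $w''_p=0$ outside $\mathcal B$. For small $\eta$ we conclude that
\begin{equation}\label{eq:H2}
H''\le\Big(\frac{1+\eta}{1-\eta}\,e^{\eta-\delta^2/6}-e^{-\eta}\Big)\sum_vx_v(1-e^{-w_v''})\le-c\Lambda_b\Delta'' .
\end{equation}
The last step uses $x_v\ge\Lambda_b\sigma_v$ and $1-e^{-w''_v}\ge w''_v/(1+\hat y)$. The constant $c$ does not depend on $\eta$ or $M$. For small $\eta$, \eqref{eq:H1} and~\eqref{eq:H2} therefore give $H\le-c\Lambda_b\Delta$.

\emph{Step 5: Conclusion.} We now have $H\le0$ in every state. By (F4), $H\le-2\beta$ when $\Psi>\Psi_0$, where $\beta=c_M\Lambda_b$ for a new constant $c_M$. Choose $L$, depending on $M$, so that the right side of~\eqref{eq:driftPsi} is at most $H+\beta+2\xi$. Then in every state
\[
\G e^\Psi\le-\beta e^\Psi+2\beta e^{\Psi_0}+2\xi e^\Psi .
\]
The jumps of $\Psi$ are at most $2\hat y$, and $\beta\ge1$ for large $\lb$. Lemma~\ref{lem:drift} with $t=e^{\ell-L}$ and~\eqref{eq:poisson} give $\Pr(\Psi\ge\ell-L)\le C_Me^{-\ell}$. The lemma follows from (F3).
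\end{proof}

\subsection{Counting blocked requests}

The total $Y$ is a birth--death chain with death rate $Y$. Its birth rate is $\Lambda$ below $N'$ and $(1-\eta)\Lambda$ from $N'$ on. It therefore dominates the occupancy of an Erlang system with $N'$ servers. Step 1 of the policy discards requests at rate $\Lambda-\E Y\le\Lambda\,\Erl(N',\Lambda)$.

Take $\eta_0=\eta/2$. For $j\ge N'$,
\[
\frac{\Pr(Y=j+1)}{\Pr(Y=j)}=\frac{(1-\eta)\Lambda}{j+1}\le1-\frac\eta2 .
\]
Since $R\ge c_*m\ell$ and $m$ is large, this gives $\Pr(Y>N'+\delta R)\le e^{-\ell}$.

Now suppose that a request joins group $v$ of block $b$ in a state with $Y\le N'+\delta R$, $W_b\le\delta R/\nu$ and $h_v<\ell$. Then $X_v=\sigma_vX_b+z_v(h_v)<k_v$ by~\eqref{eq:cap}, so the request is served. The condition $h_v<\ell$ fails only if all groups of the item have height at least $\ell$. Requests enter each block at rate at most $2\Lambda/\nu$. By Lemmas~\ref{lem:between} and~\ref{lem:within}, step 4 of the policy blocks requests at total rate at most $C_M\Lambda e^{-\ell}$. \qed

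\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:pool}}\label{app:main}

We work with an optimal allocation and an optimal stationary policy, and fix a small $\varepsilon>0$.

\emph{Part (i).} By Proposition~\ref{prop:R}(a,b), $R$ is continuous and strictly increasing, and $R(a\lb)\ge c_*\sqrt a\,\Lambda$ for $a\ge1$. As $N\le\Lambda/\kappa$, the solution $\ell^*$ exists and is $O(\lb)$. After decreasing $\kappa$, we may assume that $2\ell^*\le\lb/\kappa$. Then
\[
c_*m\ell^*\le N-\Lambda\le m\ell^* .
\]
For fixed $\rho$ this shows that $\ell^*$ is of order $\lb$, which proves the last sentence of (i).

For the upper bound, take $\ell=(1-\varepsilon)^4\ell^*$. Then $R(\ell)\le(1-\varepsilon)^2(N-\Lambda)$, so $N-(1+\varepsilon)R(\ell)\ge\Lambda+\varepsilon(N-\Lambda)$. By the Poisson tail bound, the Erlang term in Theorem~\ref{thm:upper} is $O(\exp(-c\varepsilon^2(N-\Lambda)^2/\Lambda))$. This is $o(e^{-\ell^*})$, because $(N-\Lambda)^2/\Lambda\ge c_*(1-\rho)m\ell^*$. Hence $P^*=O(e^{-(1-\varepsilon)^4\ell^*})$. For small $\varepsilon$, this also gives $\Lambda P^*=O(m)=o(N-\Lambda)$.

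For the lower bound, take $\ell=(1-\varepsilon)^{-4}\ell^*$. Then $(1-\varepsilon)R(\ell)\ge(N-\Lambda)/(1-\varepsilon)$. By~\eqref{eq:little}, $\E T\sim N-\Lambda$. Markov's inequality shows that eventually $\Pr(T\le(1-\varepsilon)R(\ell))\ge\varepsilon/2$. Theorem~\ref{thm:lower} then gives $P^*\ge c_\varepsilon e^{-\ell}/\ell$. Let $\varepsilon\to0$.

\emph{Part (ii).} We use three classical facts about Erlang's formula (see~\cite{Jag}).
\begin{itemize}
\item[(E1)] Adding one server decreases $\Lambda\,\Erl(\cdot,\Lambda)$ by at most one.
\item[(E2)] $\Lambda\,\Erl(x,\Lambda)\ge\Lambda-x$ for $x\ge0$.
\item[(E3)] As $\Lambda\to\infty$, $\sqrt\Lambda\,\Erl(\Lambda+t\sqrt\Lambda,\Lambda)$ tends to a positive, continuous and strictly decreasing function of $t$.
\end{itemize}
Put $R_0=\Gamma m\ln\lb$, $S=\sqrt\Lambda+R_0$ and $E_0=\Lambda\,\Erl(N-R_0,\Lambda)$. Proposition~\ref{prop:R}(b,c) gives $c_*\le\Gamma\le1$, so $R_0=o(\Lambda)$. By (E1)--(E3), $E_0$ is of order $S$. It therefore suffices to show that $|\Lambda P^*-E_0|\le4\varepsilon S$ eventually.

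Let $C$ be the constant of Theorem~\ref{thm:upper}. If $m\ge C$, apply that theorem with $\ell=\ln\lb$. Since $R(\ell)\le R_0$, (E1) gives
\[
\Lambda P^*\le E_0+\varepsilon R_0+1+Cm=E_0+\varepsilon R_0+o(S).
\]
If $m<C$, first split each content into $\lceil C\rceil$ equal streams and treat them as separate contents. The same argument gives $\Lambda P^*\le\Lambda\,\Erl(N,\Lambda)+O(\ln\Lambda)\le E_0+o(S)$.

For the lower bound, let $\pi$ be the law of the number $N-T$ of busy slots. Flow balance gives $(j+1)\pi(j+1)\le\Lambda\pi(j)$. So $\pi$ has a nonincreasing density with respect to the Poisson law of mean $\Lambda$. Conditionally on $T\ge x$, the mean number of busy slots is therefore at most that of an Erlang system with $\lfloor N-x\rfloor$ servers. With~\eqref{eq:little}, this gives, for $0\le x\le N$,
\begin{equation}\label{eq:cond}
N-\Lambda+\Lambda P^*\ge\Pr(T\ge x)\,\big(N-\Lambda+\Lambda\,\Erl(N-x,\Lambda)\big).
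\end{equation}
If $R_0\le\varepsilon\sqrt\Lambda$, take $x=0$ and use (E1). Otherwise, the upper bound gives $P^*=O((\ln\lb)/\lb)$. Take $\ell=(1-\varepsilon)\ln\lb$ and $x=(1-\varepsilon)R(\ell)$. Theorem~\ref{thm:lower} gives $\Pr(T\ge x)\to1$, and Proposition~\ref{prop:R}(c) gives $x\ge(1-3\varepsilon)R_0$ eventually. By~\eqref{eq:cond} and (E1), $\Lambda P^*\ge E_0-3\varepsilon R_0-o(S)$.

\emph{Equal popularities.} By Proposition~\ref{prop:R}(d), both minimizers are symmetric. So $\Gamma=1/(d\ln d)$. In~\eqref{eq:R} with $\ell=\ell^*$, we have $\lambda_c+g_c=d\lb$ and $D_c=dN/m$. Thus $\ell^*=\int_{d\lb}^{dN/m}\ln(u/\lb)\,du$, which is~\eqref{eq:equal}.

\emph{The corollary.} By (E3), $\Erl(N-R_0,\Lambda)\sim\Erl(N,\Lambda)$ if and only if $R_0=o(\sqrt N)$. If $R_0/\sqrt N\to\infty$, then $E_0\sim R_0$ by (E1)--(E3). When $m\le\sqrt N$, $\ln\lb$ is of order $\ln N$. When $m>\sqrt N$, both $R_0/\sqrt N$ and $m\ln N/\sqrt N$ tend to infinity. This turns the two conditions on $R_0$ into those stated. \qed

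\section{Proof of Proposition~\ref{prop:repack}}\label{app:repack}

Identify the contents with the vertices of a $3$-regular multigraph with edge expansion $\iota$. Distribute the $N$ servers as evenly as possible over the edges. Each server stores the two endpoints of its edge.

Let $A$ be a nonempty proper set of contents, and put $j=\min(|A|,m-|A|)$. At least $(3|A|+\iota j)/2$ edges touch $A$. Rounding changes their total number of servers by at most $3j$, as is seen by counting either these edges or the remaining ones. For large $\lb$, they therefore carry at least $\lb|A|+\iota\lb j/4$ servers.

Run a virtual Erlang system with $N$ servers. Serve a request if the virtual system admits it and all virtual requests, including the new one, can be matched to servers. The real requests are a subset of the virtual ones, so repacking then makes room for it.

In steady state, given their number, these at most $N$ requests have independent uniform contents. By Bernstein's inequality, Hall's condition fails for $A$ with probability at most $e^{-c'\lb j}$, where $c'>0$ is absolute. It cannot fail for the set of all contents. Hence
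\[
P\le\Erl(N,\Lambda)+\sum_{j\ge1}2m^je^{-c'\lb j}.
\]
If $m\le(c'/2)N/\ln N$, the sum is $O(1/N)$, while $\Erl(N,\Lambda)$ is of order $N^{-1/2}$. \qed

\end{document}
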